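# Almost Time-Optimal Submodel Training on Heterogeneous Devices via Recursive Dropout

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated systems cope with unequal devices by giving each device only part of the model. We determine how fast such training can be, up to a subpolynomial factor. In our model, a device computes exact gradients of chosen blocks of weights while the other blocks are frozen. This takes a fixed time, which depends on the device and the number of blocks. Let $\tau(k)$ be the time in which the devices can jointly evaluate $k$ blocks. For an $L$-smooth, $\mu$-strongly convex loss with $m$ blocks of smoothness $\ell_j\ge4\mu$, the minimax time to reach high accuracy $\varepsilon$ is $\mathcal T\log(1/\varepsilon)$, up to a factor $m^{o(1)}$, where

$$\mathcal T=\max_{\mu\le\lambda\le L}\ \tau\Big(\sum_j\min\{1,\ell_j/\lambda\}\Big)\sqrt{\lambda/\mu}.$$

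The same quantity governs weakly convex losses, up to a further logarithm. The lower bound covers every randomized asynchronous protocol when the blocks have large dimension. The upper bound comes from `RecurDrop`, which applies dropout to weight increments at many scales and whose requests do not depend on the device speeds. Many scales are necessary: on some fleets, synchronous training with a bounded number of round lengths loses a power of $m$.

## 1 Introduction

**Background on submodel training.** Devices in federated learning (FL) differ widely in speed, and a protocol that waits for a full-model update from each one runs at the pace of the slowest. There are two standard remedies. Asynchronous methods stop waiting [2]. Submodel methods make the jobs smaller [3, 4].

Dun et al. [1] combine the two in `AsyncDrop`, and ask how submodels should be chosen when devices are unequal. Their theorem treats random masks and bounded delays, and gives convergence to an error neighborhood. Their rule for matching weights to devices, `Hetero AsyncDrop`, is supported by experiments. The underlying quantitative question is left open:

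> *Given devices with arbitrary speeds, what is the least time in which any submodel protocol can train the model, and which protocol achieves it?*

**What this work adds.** We answer this question for smooth strongly convex or weakly convex losses, with exact block gradients and fixed device speeds. Weights outside a submodel are frozen, not set to zero, since zeroing can change the solution [5].

The answer can be read one curvature level at a time. Level $\lambda$ requires about $\sqrt{\lambda/\mu}$ sequential steps, each involving about $\sum_j\min\{1,\ell_j/\lambda\}$ blocks. High curvature therefore calls for many small jobs on the fastest devices. Low curvature calls for a few large jobs, to which slow devices can contribute. We show that one algorithm serves all levels in nearly the time needed by the most expensive one.

Our contributions are as follows.

- We propose `RecurDrop` and bound its time by $m^{o(1)}\mathcal T$, multiplied by the usual accuracy factor (Theorem 1). Devices may hold different data, and no similarity between their losses is assumed.
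- We prove a lower bound of order $\mathcal T$ times the accuracy factor, for blocks of large dimension (Theorem 2). It allows adaptive masks, stale reads, local steps and arbitrary update rules.
- We show that unknown speeds cost only a logarithmic factor (Proposition 3).
- We exhibit a fleet on which full-model protocols lose a factor of order $m$ relative to $\mathcal T$, and synchronous protocols with $R$ round lengths lose $m^{1/(4R)}$ (Corollary 4).

## 2 Problem Setup

**FL formulation.** The model $x=(x_1,\dots,x_m)$ consists of $m\ge3$ blocks, such as neurons or filters, each in a Euclidean space. There are $S$ devices, divided into $A$ cohorts. Devices in cohort $a$ share a differentiable loss $f^a$, and the objective is $f=\frac1A\sum_af^a$. The case $A=1$ is shared data. In the case $A=S$, every device has its own data.

**Assumption 1 (Loss).** The gradient of $f$ is $L$-Lipschitz. For every $h$ supported on block $j$,

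$$f(x+h)\le f(x)+\langle\nabla f(x),h\rangle+\tfrac{\ell_j}{2}\|h\|^2.$$

The constants are known and satisfy $0<4\mu\le\ell_j\le L\le\sum_{j'}\ell_{j'}$. One of the following holds:

- **(a)** $f$ is $\mu$-strongly convex, with minimizer $x^\star$.
- **(b)** $f+\frac\mu2\|\cdot\|^2$ is convex, and $f(x^0)-\inf f\le\Delta$ at the starting point $x^0$.

**Assumption 2 (Devices).** A job $(x,B)$ on device $i$ of cohort $a$ returns $f^a(x)$ and the block gradients $\nabla_jf^a(x)$ for $j\in B\ne\emptyset$. It takes time $c_i(|B|)$. Each $c_i$ is finite, nondecreasing and subadditive on the nonnegative integers, with $c_i(0)=0<c_i(1)$.

For example, $c_i$ may be a fixed overhead plus a cost per block.

**Asynchronous protocols.** A device runs one job at a time. A protocol may start or abort jobs at any moment, and it eventually outputs one point. Its decisions are measurable functions of a random seed and the results of all finished jobs. Aborted jobs return nothing. Other computation and communication are free, as in [6, 7]. A stale or inconsistent read is one way to choose $x$, and each local step counts as a job.

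**The time scale.** To *collect* a set of blocks at $x$ is to obtain those blocks of $\nabla f(x)$. With the best division of work, collecting $k$ blocks takes time

$$\tau(k)=\max_a\ \min\Big\{\max_{i\in a}c_i(b_i)\ :\ b_i\in\mathbb Z_{\ge0},\ \sum_{i\in a}b_i\ge k\Big\}.$$

This is defined for real $k\ge0$, and is nondecreasing and subadditive. Put

$$k(\lambda)=\sum_{j=1}^m\min\{1,\ell_j/\lambda\},\qquad \mathcal T=\max_{\mu\le\lambda\le L}\tau(k(\lambda))\sqrt{\lambda/\mu},\tag{1}$$

where the maximum is read as a supremum if it is not attained. Note that $k(\mu)=m$ and $k(L)\ge1$.

## 3 Challenges and Related Work

**Challenges.** Small masks give short rounds, but leave slow devices unused. They also inject noise into the momentum, which forces smaller steps. Large masks reduce this noise, but then every step is slow. Corollary 4 shows that no fixed round length resolves the conflict.

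**Related work.** Tyurin and Richtárik [6] introduced minimax time complexity for unequal workers that compute stochastic gradients of the full model; see [8] for later developments. Freya PAGE [7] treats nonconvex finite sums with two batch sizes. Its equilibrium time is the analogue of our $\tau$.

Training with frozen weights is block coordinate optimization. On one device, the best rate is of order $\sum_j\sqrt{\ell_j/\mu}\,\log(1/\varepsilon)$ [9]. Hannah, Feng and Yin [10] attain it under small delays. They also prove a lower bound for span methods that sample blocks independently from a fixed distribution.

The closest parallel methods are APPROX [11] and minibatch accelerated coordinate descent [12]. With $\ell_j=\ell$ and $b$ uniformly sampled blocks per round, the guarantee in [12] is

$$O\Big(\frac mb\sqrt{\frac{(1-\beta)\ell+\beta L}{\mu}}\,\log\frac1\varepsilon\Big)\ \text{rounds},\qquad\beta=\frac{b-1}{m-1}.\tag{2}$$

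Our algorithm builds on accelerated proximal methods [13, 14] and inexact oracles [15]. Alternating acceleration with sparsification is in the spirit of recursive preconditioning [16]. Our lower bound uses the chains of Nesterov [17] and Carmon et al. [18]; Zhou and Gu [19] used the latter for weakly convex problems. We hide these chains with random directions and flat regions, following Woodworth and Srebro [20].

## 4 Recursive Distributed Dropout

**Our proposal.** For convex $f$, consider the Moreau envelopes

$$f_\lambda(y)=\min_x\big\{f(x)+\tfrac\lambda2\|x-y\|^2\big\}.$$

Given a center $c$, level $\lambda$ of `RecurDrop` finds a point $u$ with $\nabla f(u)\approx\nabla f_\lambda(c)$. It does so through about $\sqrt r$ accelerated steps, each of which calls level $r\lambda$.

Two observations make this cheap. First, the point $u$ represents a whole gradient, any block of which can be evaluated later. Second, before calling the next level we can apply dropout to the increment from $c$. The resulting error is controlled by the block constants $\ell_j$, even when the envelope has much larger curvature (Lemma B.1). Keep rates roughly proportional to $\ell_j/\lambda$ therefore suffice.

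An accelerated step with parameters $(\sigma,\Lambda)$ and direction $v_t$ is

$$y_t=\frac{x_t+\theta z_t}{1+\theta},\qquad x_{t+1}=y_t-\frac{v_t}\Lambda,\qquad z_{t+1}=(1-\theta)z_t+\theta y_t-\frac{2\theta}\sigma v_t,\tag{3}$$

where $\theta=\sqrt{\sigma/(8\Lambda)}$ and $t$ indexes iterations. We use the parameters

$$r=2^{26}e^{\sqrt{\ln m\,\ln\ln m}},\qquad\lambda_n=r^{n-1}\max\{\mu,L/m^2\},\qquad\delta_n=2^{-13n},$$

$$J=\min\{n:\delta_n\lambda_n\ge L\},\qquad K=\Big\lceil8\sqrt r\ln\frac{r^2}{\delta_J}\Big\rceil,\qquad\xi_{n,j}=\min\Big\{1,\frac{r\ell_j}{\delta_{n+1}\lambda_n}\Big\}.$$

**Algorithm 1:** `RecurDrop`$(n,c)$

1. If $n=J$, return $c$.
2. Set $\sigma=\lambda_{n+1}/(r-1)$, $\Lambda=2\lambda_{n+1}$ and $x_0=z_0=c$.
3. For $t=0,\dots,2K-1$:
   - Draw a fresh mask $M_t$, keeping each block $j$ independently with probability $\xi_{n,j}$.
   - Collect the blocks $M_t$ at each stored point $u_0,\dots,u_{t-1}$.
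   - Define $\hat y_t$ by $\hat y_{t,j}=c_j+\mathbf 1\{j\in M_t\}\,(y_{t,j}-c_j)/\xi_{n,j}$.
   - Set $u_t=$ `RecurDrop`$(n+1,\hat y_t)$.
   - Apply (3) *symbolically*, with $v_t=\nabla f(u_t)+\sigma(y_t-c)$.
4. Return $u_t$ for a uniformly random $t\in\{K,\dots,2K-1\}$.

The vectors $x_t,y_t,z_t,v_t$ are never computed in full. By (3), $y_t-c$ is a linear combination of $\nabla f(u_0),\dots,\nabla f(u_{t-1})$ with known scalar coefficients. The collected blocks are therefore enough to form $\hat y_t$.

**Algorithm 2:** Training in case (a)

1. Set $\sigma=\mu/2$, $\Lambda=\lambda_1$, $x_0=z_0=x^0$ and $N=\big\lceil4\sqrt{\lambda_1/\mu}\,\ln\frac{4L}{\mu\varepsilon}\big\rceil$.
2. For $t<N$, collect the full gradient $v_t$ at the point `RecurDrop`$(1,y_t)$, and apply (3).
3. Return $x_N$.

In case (b), Algorithm 2 solves the subproblems of a proximal point method (Appendix B.5).

**Theoretical results.**

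**Theorem 1 (Upper bound).** *Let Assumptions 1 and 2 hold. There is a factor $Q_m=\exp(O(\sqrt{\log m\,\log\log m}))$, depending only on $m$, such that the output $\hat x$ satisfies the following.*

*(a) For $\varepsilon\in(0,1)$, we have $\mathbb E\|\hat x-x^\star\|^2\le\varepsilon\|x^0-x^\star\|^2$, in expected time at most*

$$Q_m\,\mathcal T\,\log\frac{L}{\mu\varepsilon}.$$

*(b) For $\varepsilon^2\le\mu\Delta$, we have $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$, in expected time at most*

$$Q_m\,\mathcal T\,\frac{\mu\Delta}{\varepsilon^2}\log\frac L\mu.$$

**Theorem 2 (Lower bound).** *There is an absolute constant $c_0>0$ with the following property. Fix any constants and devices as in Assumptions 1 and 2, and fix $\varepsilon$. If the block dimension is large enough, then every protocol has an instance on which, with probability at least $3/4$, it fails to output the following.*

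*(a) For $\varepsilon\le c_0$: a point with $\|\hat x-x^\star\|^2\le\varepsilon\|x^0-x^\star\|^2$, by time $c_0\mathcal T\log(1/\varepsilon)$.*

*(b) For $\varepsilon^2\le c_0\mu\Delta$: a point with $\|\nabla f(\hat x)\|\le\varepsilon$, by time $c_0\mathcal T\mu\Delta/\varepsilon^2$.*

**Remark #1.** By Markov's inequality, Theorem 1 also holds with probability $0.9$ after changing constants. The bounds thus match within $O(Q_m)$ in case (a), once $\varepsilon\le\min\{c_0,\mu/L\}$. They match within $O(Q_m\log(L/\mu))$ in case (b).

**Remark #2.** `RecurDrop` waits for each collection to finish. In this model, unrestricted asynchrony therefore improves the minimax time over synchronous rounds by at most the factors in Remark #1, provided the rounds may have different lengths.

**Remark #3.** In a one-hidden-layer network such as the one analyzed in [1], frozen filters enter a block gradient only through their total output on the local data. Each $\hat y_t$ differs from $c$ only on $M_t$. This total can therefore be updated by a forward pass over the kept filters.

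## 5 Matching Submodels to Devices

**Unknown speeds.** The masks and query points do not depend on the $c_i$. Speeds enter only when a mask is divided among devices. They can be removed there as well, by a variant of the random collection rule of [7].

**Proposition 3.** *Suppose that the $c_i$ are unknown and are only upper bounds on job durations. Then Theorem 1 holds with an additional factor $O(\log(mA))$.*

**Why many scales are needed.** Consider one cohort of $m$ devices with $c_i(b)=b\sqrt i$. Let $\ell_j=L/m$ and $\kappa=L/\mu\ge4m$. For this fleet, $\tau(k)=\Theta(\sqrt k)$ on $[1,m]$, so $\mathcal T=\Theta(\sqrt\kappa)$. A full gradient takes the whole fleet time $\Theta(\sqrt m)$. Nevertheless, training is almost as fast as accelerated gradient descent with unit-time gradients.

Call a protocol *synchronous with $R$ round lengths* if it works in consecutive rounds whose lengths come from a fixed set of $R$ values. Each device starts at most one job, at the beginning of a round. Unfinished jobs are aborted at the end of the round.

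**Corollary 4.** *Consider this fleet in the setting of Theorem 2(a). A protocol whose jobs all contain the full model needs time $\Omega(m\sqrt\kappa\log(1/\varepsilon))$. A synchronous protocol with $R$ round lengths needs time $\Omega(m^{1/(4R)}\sqrt\kappa\log(1/\varepsilon))$.*

The table compares times on this fleet at high accuracy, in units of $\sqrt\kappa\log(1/\varepsilon)$.

| Method | Time |
|---|---|
| Any full-model protocol, including asynchronous ones | $\Omega(m)$ |
| Guarantee (2), for any batch size | order $m^{1/2}$ |
| Any synchronous protocol with one round length | $\Omega(m^{1/4})$ |
| `RecurDrop` | $m^{o(1)}$ |
| Any protocol | $\Omega(1)$ |

## 6 Concluding Remarks

For exact block gradients and fixed speeds, formula (1) describes the time complexity of submodel training on every fleet, up to the factors in Remark #1. A single sequence of requests is almost optimal for all fleets at once.

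We do not know whether $Q_m$ can be made polylogarithmic. Our constants are large, and we make no claim about practical speed. Noisy gradients, optimality under changing speeds, and submodels that zero the remaining weights are not covered.

## A Mathematical Formulation of `RecurDrop`

Until Appendix B.5, assume case (a). For a differentiable convex function $\psi$, we measure how far a vector $g$ is from being its gradient at $y$ by

$$\Gamma_\psi(y;g)=\sup_u\{\psi(y)+\langle g,u-y\rangle-\psi(u)\}\ge0.$$

We use three facts.

- **(G1)** If $\psi$ is $\Lambda$-smooth, then $\|g-\nabla\psi(y)\|^2\le2\Lambda\Gamma_\psi(y;g)$. To see this, take $u=y+(g-\nabla\psi(y))/\Lambda$.
- **(G2)** If $\chi$ is convex and differentiable, then $\Gamma_{\psi+\chi}(y;g+\nabla\chi(y))\le\Gamma_\psi(y;g)$.
- **(G3)** If $\psi$ is $\sigma$-strongly convex, then testing the supremum at $(u+y)/2$ gives
$$\psi(u)\ge\psi(y)+\langle g,u-y\rangle+\tfrac\sigma4\|u-y\|^2-2\Gamma_\psi(y;g).$$

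The envelope $f_\lambda$ is $\lambda$-smooth and has conjugate $f^*+\|\cdot\|^2/(2\lambda)$. It is $\frac{\mu\lambda}{\mu+\lambda}$-strongly convex, with minimizer $x^\star$. Writing $\Gamma_\lambda=\Gamma_{f_\lambda}$, we have

$$\Gamma_\lambda(y;g)=f_\lambda(y)+f^*(g)+\frac{\|g\|^2}{2\lambda}-\langle g,y\rangle.\tag{4}$$

Suppose that $1/\lambda=1/\lambda'+1/\sigma$. Then $f_\lambda(c)=\min_y\{f_{\lambda'}(y)+\frac\sigma2\|y-c\|^2\}$, and the minimizer $y^\star$ satisfies $\nabla f_\lambda(c)=\sigma(c-y^\star)$. Bounding this minimum by its value at any $y$ and using (4) gives

$$\Gamma_\lambda(c;g)\le\Gamma_{\lambda'}(y;g)+\frac{\|g+\sigma(y-c)\|^2}{2\sigma}.\tag{5}$$

The iterates of the algorithms take finitely many values, so all expectations in Appendix B are finite.

## B Proof of `RecurDrop` Convergence

### B.1 Effect of Dropout

**Lemma B.1.** *Fix $y$. Let $W$ have independent, mean-zero blocks, and let $g$ be a random vector that may depend on $W$. Then*

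$$\mathbb E\,\Gamma_\lambda(y;g)\le2\,\mathbb E\,\Gamma_\lambda(y+W;g)+2\sum_j\ell_j\,\mathbb E\|W_j\|^2.$$

*Proof.* The envelope inherits the block constants. Indeed, let $x$ attain the minimum defining $f_\lambda(y)$, so that $\nabla f(x)=\nabla f_\lambda(y)$. For $h$ supported on block $j$,

$$f_\lambda(y+h)\le f(x+h)+\tfrac\lambda2\|x-y\|^2\le f_\lambda(y)+\langle\nabla f_\lambda(y),h\rangle+\tfrac{\ell_j}2\|h\|^2.$$

Adding the blocks of $2W$ one at a time gives

$$\mathbb Ef_\lambda(y+2W)\le f_\lambda(y)+2\sum_j\ell_j\mathbb E\|W_j\|^2.$$

Jensen's inequality gives $\mathbb Ef_\lambda(y+W)\ge f_\lambda(y)$. By (4), all terms containing $g$ cancel in the second difference:

$$\Gamma_\lambda(y;g)+\Gamma_\lambda(y+2W;g)-2\Gamma_\lambda(y+W;g)=f_\lambda(y)+f_\lambda(y+2W)-2f_\lambda(y+W).$$

Take expectations and use $\Gamma_\lambda(y+2W;g)\ge0$. ∎

### B.2 One Accelerated Step

**Lemma B.2.** *Let $\phi$ be $\sigma$-strongly convex and $\Lambda$-smooth, with minimizer $y^\star$. Put $\Phi_t=\phi(x_t)-\phi(y^\star)+\frac\sigma4\|z_t-y^\star\|^2$. For every $v_t$, step (3) satisfies*

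$$\Phi_{t+1}\le(1-\theta)\Phi_t-\frac{\|v_t\|^2}{8\Lambda}+4\Gamma_\phi(y_t;v_t).$$

*Proof.* Drop the index $t$, write $\Gamma=\Gamma_\phi(y;v)$, and put $w=(1-\theta)z+\theta y$. Since $\theta(z-y)=y-x$,

$$\tfrac\sigma4\|z_{t+1}-y^\star\|^2=\tfrac\sigma4\|w-y^\star\|^2+(1-\theta)\langle v,x-y\rangle+\theta\langle v,y^\star-y\rangle+\frac{\|v\|^2}{8\Lambda}.$$

Bound the first three terms by convexity of the squared norm, the definition of $\Gamma$, and (G3), respectively. This gives

$$\tfrac\sigma4\|z_{t+1}-y^\star\|^2\le(1-\theta)\Phi_t+\phi(y^\star)-\phi(y)+2\Gamma+\frac{\|v\|^2}{8\Lambda}.$$

Smoothness, Young's inequality and (G1) give

$$\phi(x_{t+1})\le\phi(y)-\frac{\|v\|^2}{2\Lambda}+\frac{\langle v-\nabla\phi(y),v\rangle}\Lambda\le\phi(y)-\frac{\|v\|^2}{4\Lambda}+2\Gamma.$$

Add the last two inequalities. ∎

### B.3 Accuracy of Each Level

**Lemma B.3.** *For every $n\le J$ and every $c$, the gradient $g$ of $f$ at* `RecurDrop`$(n,c)$ *satisfies*

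$$\mathbb E\,\Gamma_{\lambda_n}(c;g)\le\frac{\delta_n}{\lambda_n}\,\mathbb E\|g\|^2.$$

*Proof.* We use downward induction on $n$, and write $\lambda=\lambda_n$.

For $n=J$ we have $g=\nabla f(c)$. Testing the minimum defining $f_\lambda(c)$ at $c-g/\lambda$ gives

$$\Gamma_\lambda(c;g)=f_\lambda(c)-f(c)+\frac{\|g\|^2}{2\lambda}\le\frac{L\|g\|^2}{2\lambda^2}\le\frac{\delta_J}{\lambda}\|g\|^2.$$

Now let $n<J$, $\lambda'=r\lambda$ and $\delta=\delta_{n+1}\le2^{-26}$. The parameters satisfy

$$\frac1\lambda=\frac1{\lambda'}+\frac1\sigma,\qquad\lambda\le\sigma\le\lambda',\qquad\frac\sigma{\lambda'}=16\theta^2,\qquad\frac{\theta K}2\ge\ln\frac{r^2}\delta\ge8.$$

Let $\phi=f_{\lambda'}+\frac\sigma2\|\cdot-c\|^2$, with minimizer $y^\star$, and let $g_t=\nabla f(u_t)$. Define

$$D=\|y^\star-c\|,\quad b=\frac{\delta\sigma^2D^2}{\lambda'},\quad P_t=\mathbb E\Phi_t,\quad V_t=\mathbb E\|v_t\|^2,\quad\gamma_t=\mathbb E\,\Gamma_{\lambda'}(y_t;g_t).$$

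*Error of one call.* Given the past, $W=\hat y_t-y_t$ has independent, mean-zero blocks. Their variances are $(1/\xi_{n,j}-1)\|y_{t,j}-c_j\|^2$, and

$$\ell_j(1/\xi_{n,j}-1)\le\delta\lambda/r\le\delta\sigma^2/\lambda'.$$

Apply the induction hypothesis at the center $\hat y_t$, followed by Lemma B.1. Using $g_t=v_t-\sigma(y_t-c)$, we obtain

$$\gamma_t\le\frac{2\delta}{\lambda'}\mathbb E\|g_t\|^2+\frac{2\delta\sigma^2}{\lambda'}\mathbb E\|y_t-c\|^2\le\frac{4\delta}{\lambda'}V_t+\frac{6\delta\sigma^2}{\lambda'}\mathbb E\|y_t-c\|^2.$$

The point $y_t$ lies between $x_t$ and $z_t$, so $\|y_t-y^\star\|^2\le4\Phi_t/\sigma$. Hence $\|y_t-c\|^2\le8\Phi_t/\sigma+2D^2$. With $Z_t=\theta P_t/2+V_t/(32\lambda')$, this yields

$$\gamma_t\le\frac{4\delta}{\lambda'}V_t+768\,\delta\theta^2P_t+12b\le\frac{Z_t}4+12b.\tag{6}$$

*Accumulated error.* Lemma B.2, (G2) and (6) give

$$P_{t+1}\le P_t-2Z_t+4\gamma_t\le P_t-Z_t+48b.\tag{7}$$

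In particular, $P_{t+1}\le(1-\theta/2)P_t+48b$. Since $P_0\le2\lambda'D^2$ and $\sigma\ge\lambda'/r$,

$$P_K\le\frac{\delta}{r^2}P_0+\frac{96b}\theta\le2b+\frac{96b}{\theta}\le7Kb.$$

Sum (7) over $K\le t<2K$. The average of $Z_t$ on this range is at most $55b$. The averages of $\gamma_t$ and $V_t$ are therefore at most $26b$ and $1760\lambda'b$.

*Error of the output.* Write $\bar\Gamma=\mathbb E\,\Gamma_\lambda(c;g)$. By (5),

$$\bar\Gamma\le26b+\frac{880\lambda'b}\sigma\le906\,\delta\sigma D^2\le\frac{906\,\delta}\lambda\|\nabla f_\lambda(c)\|^2.$$

By (G1), $\|\nabla f_\lambda(c)\|^2\le2\mathbb E\|g\|^2+4\lambda\bar\Gamma$. Since $3624\,\delta\le1/2$, it follows that $\bar\Gamma\le3624\,\delta\,\mathbb E\|g\|^2/\lambda$. Finally, $3624\,\delta\le\delta_n$. ∎

### B.4 Proof of Theorem 1(a)

*Accuracy.* Apply Lemma B.2 to $\phi=f_{\lambda_1}$, which is $\mu/2$-strongly convex. Lemma B.3 and $4\delta_1\le1/8$ give $\mathbb E\Phi_{t+1}\le(1-\theta)\mathbb E\Phi_t$, with $\theta=\frac14\sqrt{\mu/\lambda_1}$. We also have $\Phi_0\le L\|x^0-x^\star\|^2$ and $\|x_N-x^\star\|^2\le4\Phi_N/\mu$. The choice of $N$ gives the claimed accuracy.

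*Time of the outer loop.* We claim that $\sqrt{\lambda_1/\mu}\,\tau(m)\le\mathcal T$. If $\lambda_1=\mu$, this follows from $k(\mu)=m$. If $\lambda_1=L/m^2$, it follows from $\tau(m)\le m\tau(1)$ and $k(L)\ge1$. The full gradients thus cost $O(\mathcal T\log\frac L{\mu\varepsilon})$.

*Time of level $n<J$.* Put $\bar\lambda=\min\{\lambda_n,L\}$ and $\bar k=k(\bar\lambda)$. Minimality of $J$ gives $\bar\lambda\ge\delta_J\lambda_n$. A mask $M$ at this level has $\mathbb E|M|\le r\bar k/\delta_J$. By subadditivity,

$$\mathbb E\,\tau(|M|)\le\Big(1+\frac{\mathbb E|M|}{\bar k}\Big)\tau(\bar k)\le2r\,\delta_J^{-3/2}\,\mathcal T\sqrt{\mu/\lambda_n}.$$

There are $N(2K)^{n-1}$ calls at this level, each making at most $2K^2$ collections. With $H=2K/\sqrt r$, their total expected time is at most

$$N\sqrt{\mu/\lambda_1}\cdot r^2H^{n+1}\delta_J^{-3/2}\,\mathcal T.$$

Here $N\sqrt{\mu/\lambda_1}=O(\log\frac L{\mu\varepsilon})$, so summing over levels gives the overhead $O(Jr^2H^J\delta_J^{-3/2})$.

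Since $r\ge2^{26}$, we have $\delta_n\lambda_n\ge2^{-13}r^{(n-1)/2}L/m^2$. Hence $J\le3+4\ln m/\ln r$, and $H=O(\ln r+J)=O(\log m)$. The overhead is therefore $\exp(O(\sqrt{\log m\log\log m}))$. ∎

### B.5 Proof of Theorem 1(b)

Given $x^s$, let $F_s=f+\mu\|\cdot-x^s\|^2$. Let $\bar x^s$ be its minimizer, and put $D_s=\|\bar x^s-x^s\|$. The function $F_s$ satisfies case (a) with constants $(2\ell_j,2L,\mu)$. These constants increase $\mathcal T$ by at most a factor $\sqrt2$.

Obtain $x^{s+1}$ by running Algorithm 2 on $F_s$ from $x^s$, with accuracy $(\mu/2L)^2$. Conditionally on $x^s$,

$$\mathbb Ef(x^{s+1})\le\mathbb EF_s(x^{s+1})\le F_s(\bar x^s)+\tfrac\mu4D_s^2\le f(x^s)-\tfrac\mu4D_s^2.$$

Thus $\sum_s\mathbb ED_s^2\le4\Delta/\mu$. Since $\|\nabla f(\bar x^s)\|=2\mu D_s$, smoothness gives $\mathbb E\|\nabla f(x^{s+1})\|^2\le9\mu^2\,\mathbb ED_s^2$.

Run $\lceil36\mu\Delta/\varepsilon^2\rceil$ steps, and return one of the resulting iterates uniformly at random. Each step takes expected time $O(Q_m\mathcal T\log(L/\mu))$. ∎

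## C Proof of the Lower Bound

We place independent hard problems on disjoint groups of blocks. Each group needs a long sequence of dependent jobs, and the devices cannot advance all groups quickly. Without loss of generality, $x^0=0$.

### C.1 The Hard Instances

Fix $\lambda\in[\mu,L]$, and let $w_j=\min\{1,\ell_j/\lambda\}$. Greedily form disjoint groups $I_1,\dots,I_G$, each with total weight in $[1,2)$, until less than one unit of weight remains. Then $1\le G\le k(\lambda)\le3G$, so $\tau(G)\ge\tau(k(\lambda))/3$. Define

$$s_g(x)=\sum_{j\in I_g}a_jx_j,\qquad a_j=\Big(w_j\Big/\sum_{j'\in I_g}w_{j'}\Big)^{1/2}.$$

The map $x\mapsto(s_g(x))_g$ has orthonormal rows, and $a_j^2\le w_j$.

A *chain* is a finite sum $F(z)=\sum_\iota\varphi_\iota(b_\iota(z))$ on $\mathbb R^P$ with these properties:

- Each $b_\iota$ is one of $z_1-1$, $z_p$ or $z_p-z_{p+1}$.
- Each $\varphi_\iota\ge0$ is $C^2$, has bounded second derivative, and satisfies $\varphi_\iota'(0)=0$.
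- The matrix $\sum_\iota\beta_\iota\nabla b_\iota\nabla b_\iota^\top$ has spectrum in $[-\mu/2,\lambda/4+\mu/2]$ whenever each $\beta_\iota$ is zero or a value of $\varphi_\iota''$.

Let the block space contain $P$ mutually orthogonal subspaces of dimension $d_0$. Draw independent unit vectors $e_{g,p}$, with $e_{g,p}$ uniform in the $p$-th subspace. For $\eta>0$, put

$$z^g(s)=(\langle e_{g,p},s\rangle)_{p\le P},\qquad\rho(s)=\eta\sqrt{1+\|s\|^2},\qquad[b]_\rho=\operatorname{sign}(b)(|b|-\rho)_+.$$

For $0<\nu\le2\mu$, define

$$H_g(s)=\sum_\iota\varphi_\iota\big([b_\iota(z^g(s))]_{\rho(s)}\big),\qquad f(x)=\sum_gH_g(s_g(x))+\frac\nu2\|x\|^2.$$

Give the loss $Af$ to a cohort attaining the maximum in $\tau(G)$, which we call the *bottleneck*. Give the zero loss to all other cohorts.

**Lemma C.1.** *For small enough $\eta$, independent of $d_0$ and the hidden vectors, $f$ satisfies the smoothness conditions of Assumption 1, and $f-\frac{\nu-\mu}2\|\cdot\|^2$ is convex. Moreover, for a constant $C_F$ depending only on $F$,*

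$$\|\nabla H_g(s)-\nabla(F\circ z^g)(s)\|\le C_F\,\eta\,(1+\|s\|).\tag{8}$$

*Proof.* A term of $H_g$ has gradient $\varphi'([b]_\rho)(\nabla b-\operatorname{sign}(b)\nabla\rho)$. This is locally Lipschitz, and it vanishes when $|b|\le\rho$. We have

$$\|\nabla\rho\|\le\eta,\qquad\|\nabla^2\rho\|\le\frac{\eta}{\sqrt{1+\|s\|^2}},\qquad|\varphi'([b]_\rho)|=O(1+\|s\|).$$

Together with $|[b]_\rho-b|\le\rho$, these bounds give (8). They also show that the Hessian of a term is $\varphi''([b]_\rho)\nabla b\nabla b^\top+O(\eta)$ when $|b|>\rho$, uniformly in $s$. The Hessian is zero when $|b|<\rho$.

For small $\eta$, we therefore have $-\mu I\preceq\nabla^2H_g\preceq(\lambda/4+\mu)I$ almost everywhere. The curvature of $f$ lies between $\nu-\mu$ and $\lambda/4+3\mu\le L$. On block $j$, it is at most $w_j\lambda/4+3\mu\le\ell_j$. ∎

### C.2 Progress per Unit Time

A job *touches* group $g$ if it runs in the bottleneck cohort and contains a block of $I_g$. Let $D_g(T)$ be the length of the longest sequence of jobs touching $g$ that finish by time $T$, with each job starting no earlier than the previous one ends.

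**Lemma C.2.** *In every run, at least half of the groups satisfy $D_g(T)\le4\lfloor T/\tau(G)\rfloor+2$.*

*Proof.* Put $n=\lfloor T/\tau(G)\rfloor$, and cover $[0,T]$ by the windows $[h\tau(G),(h+1)\tau(G))$ for $0\le h\le n$. Call a job *short* if it starts and ends in the same window.

Suppose that device $i$ evaluates $b_i$ blocks, counted with multiplicity, in short jobs of one window. Subadditivity gives $c_i(b_i)<\tau(G)$. Hence $\sum_ib_i<G$ over the bottleneck cohort. Short jobs thus contribute at most $(n+1)G$ to $\sum_gD_g(T)$.

Every other job contains a window boundary in its interval $(\text{start},\text{end}]$. Each sequence has at most $n$ such jobs. Therefore $\sum_gD_g(T)\le(2n+1)G$, and the claim follows. ∎

### C.3 Hidden Directions

**Lemma C.3.** *Fix $T$, $P$ and $\eta$. If $d_0$ is large enough, then for every protocol the following holds with probability at least $3/4$. Any output $\hat x$ produced by time $T$ satisfies*

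$$|\langle e_{g,p},s_g(\hat x)\rangle|\le\tfrac12\rho(s_g(\hat x))\qquad\text{for all }g\text{ and all }p>D_g(T).$$

*Proof.* Stop the run at time $T$. At most $N_0=\sum_i\lfloor T/c_i(1)\rfloor$ jobs finish.

Consider a *censored* run. When answering a job started at time $t$, delete from the gradient of each $H_g$ every term that involves an index greater than $D_g(t)+1$. Return loss values unchanged.

Fix $(g,p)$, and condition on the seed and all other hidden vectors. Let $T_{g,p}$ be the first time that $D_g$ reaches $p$, or $\infty$ if it never does. An answer received before $T_{g,p}$ depends on $e_{g,p}$ only through $\langle e_{g,p},s_g(x)\rangle$, where $x$ is its query point. Indeed, if the returned gradient uses a term involving index $p$, then the job touches $g$ and started with $D_g\ge p-1$. Its completion makes $D_g\ge p$.

List the following points, in order:

1. the points of jobs finishing before $T_{g,p}$, in order of completion;
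2. the points of jobs started before $T_{g,p}$ that neither finish nor are aborted before it;
3. the output, if it is produced before $T_{g,p}$.

There are at most $N_0+S+1$ points. Each depends on $e_{g,p}$ only through its inner products with $s_g$ of the earlier points. By rotational invariance, the coordinates of $e_{g,p}$ along the resulting Gram–Schmidt vectors are distributed as the first coordinates of a uniform unit vector. Its projection onto their span thus has expected squared norm at most $(N_0+S+1)/d_0$.

By Markov's inequality and a union bound, for large $d_0$ all $GP$ projections have norm at most $\eta/2$, with probability at least $3/4$.

On this event, a finished job started at time $t$ has $|z^g_p|\le\rho/2$ for all $p>D_g(t)$. Every deleted term involves only such indices, so it has $|b_\iota|\le\rho$ and zero gradient. All censored answers are therefore correct. By induction over finished jobs, the true and censored runs coincide. The same projection bound applies to the output. ∎

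The probability in Lemma C.3 includes the hidden vectors. Averaging over them gives a fixed instance with the same probability over the seed.

### C.4 Proof of Theorem 2(a)

Let $D\ge1$ be an integer such that, in every run, at least half of the groups have $D_g(T)\le D$. Define $q\in(0,1)$ by $q+q^{-1}-2=32\mu/\lambda$. Then $\ln(1/q)\le\sqrt{32\mu/\lambda}$. Take $P=2D$, $\nu=2\mu$ and the chain

$$F(z)=\frac\lambda{32}\Big[(z_1-1)^2+\sum_{p<P}(z_p-z_{p+1})^2+(1-q)z_P^2\Big].$$

By Lemma C.1, $f$ satisfies case (a).

The first-order conditions show that $F+\mu\|\cdot\|^2$ is minimized at $z_p=q^p$. The functions $z_p^g(s_g(x))$ are orthonormal coordinates of $x$. Let $x^\circ$ have these coordinates equal to $q^p$, and no other component. It minimizes $f$ when $\eta=0$. By (8) and strong convexity, $\|x^\star-x^\circ\|=O(\eta)$.

Suppose that the event of Lemma C.3 holds and that $\|\hat x\|\le3\|x^\circ\|$. In at least half of the groups, the coordinates of $\hat x$ with $p>D$ are $O(\eta)$. Hence

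$$\|\hat x-x^\circ\|^2\ge\frac G2\sum_{p=D+1}^{2D}q^{2p}-O(\eta)\ge\frac{q^{2D}}4\|x^\circ\|^2-O(\eta).$$

If $\|\hat x\|>3\|x^\circ\|$, the last bound holds trivially. For small $\eta$, we conclude that

$$\|\hat x-x^\star\|^2>\tfrac18\exp\big(-12D\sqrt{\mu/\lambda}\big)\,\|x^\star\|^2.\tag{9}$$

Choose $\lambda$ so that the expression in (1) is at least $\mathcal T/2$, and take $D$ from Lemma C.2. Then

$$D\sqrt{\mu/\lambda}\le24\,T/\mathcal T+2.\tag{10}$$

Inequalities (9) and (10) prove the claim for a small enough $c_0$. ∎

### C.5 Proof of Theorem 2(b)

We use the following result of Carmon et al. [18, Lemma 3]. Let $0<\alpha\le1$, and define

$$\Upsilon(u)=120\int_1^u\frac{s^2(s-1)}{1+s^2}\,ds,$$

$$\bar F(z)=\frac{\sqrt\alpha}2(z_1-1)^2+\frac12\sum_{p=1}^n(z_{p+1}-z_p)^2+\alpha\sum_{p=1}^n\Upsilon(z_p).$$

If $z\in\mathbb R^{n+1}$ has $z_n=z_{n+1}=0$, then $\|\nabla\bar F(z)\|\ge\alpha^{3/4}/4$.

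Direct calculation gives $\Upsilon\ge0$, $\Upsilon(0)\le10$, $\Upsilon'(0)=0$ and $|\Upsilon''|\le180$. Take $\lambda$ and $D$ as in (10), and set

$$n=D+1,\qquad\alpha=\frac{\mu}{24\lambda},\qquad F=\frac\lambda{16}\bar F,\qquad\zeta=\frac{\lambda\alpha^{3/4}}{64}.$$

Then $F$ is a chain. We claim that, for small $\nu$ and then small $\eta$,

$$|z^g_n(s)|,\,|z^g_{n+1}(s)|\le\tfrac12\rho(s)\quad\Longrightarrow\quad\|\nabla H_g(s)+\nu s\|\ge\tfrac34\zeta.\tag{11}$$

The quadratic part of $F$ is positive definite, and $u\Upsilon'(u)$ is bounded below. Thus $\langle\nabla F(z),z\rangle\ge c_1\|z\|^2-c_2$, with positive constants depending only on $F$. It follows that $\|\nabla F(z)+\nu z\|\ge\zeta$ outside a ball that does not depend on $\nu$. Inside that ball, the cited result shows that for small $\nu$ this norm is at least $0.9\zeta$ whenever $z_n=z_{n+1}=0$.

Fix such a $\nu$, and let $s^\perp$ be the part of $s$ orthogonal to the $e_{g,p}$. When $\eta=0$,

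$$\|\nabla H_g(s)+\nu s\|^2=\|\nabla F(z)+\nu z\|^2+\nu^2\|s^\perp\|^2,\qquad z=z^g(s).$$

The norm on the left grows at least linearly in $\|s\|$. By (8), claim (11) therefore holds outside a fixed ball for all small $\eta$. Inside the ball, it follows from (8) and uniform continuity as $\eta\to0$.

On the event of Lemma C.3, (11) applies to at least half of the groups. Since the map $(s_g)_g$ has orthonormal rows,

$$\|\nabla f(\hat x)\|^2\ge\sum_g\|\nabla H_g(s_g(\hat x))+\nu s_g(\hat x)\|^2>\frac{G\zeta^2}4=:\varepsilon_0^2.$$

Also $f\ge0$, and $f(0)\le\frac{G\lambda}{16}\big(\frac{\sqrt\alpha}2+10\alpha n\big)=:\Delta_0$. By (10),

$$\frac{\mu\Delta_0}{\varepsilon_0^2}=24576\Big(\frac12+10n\sqrt\alpha\Big)=O(1+T/\mathcal T).$$

Take $T=c_0\mathcal T\mu\Delta/\varepsilon^2$. For small $c_0$ and $\varepsilon^2\le c_0\mu\Delta$, we get $\Delta_0/\varepsilon_0^2\le\Delta/\varepsilon^2$. Finally, use the instances $\beta^2f(x/\beta)$ with $\beta=\varepsilon/\varepsilon_0$. This rescaling preserves all curvature constants, multiplies gradient norms by $\beta$, and makes the initial gap at most $\Delta$. ∎

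## D Proofs for Section 5

### D.1 Proof of Proposition 3

To collect a mask of $k\ge1$ blocks, each device goes through the mask in an independent random order, using jobs of sizes $1,2,4,\dots$. All jobs are aborted once every cohort has covered the mask.

For the analysis, take an optimal division $(b_i)$ in each cohort, so that $c_i(b_i)\le\tau(k)$. Let $n\ge1$ be an integer. By subadditivity, a device with $b_i\ge1$ finishes a job of size $b$ within time $(1+b/b_i)\tau(k)$. It therefore finishes its first $\min\{k,nb_i\}$ blocks within time $(1+\log_2k+2n)\tau(k)$.

These initial segments all miss a given block in a given cohort with probability at most $\prod_i(1-nb_i/k)_+\le e^{-n}$. A union bound over the $Ak$ pairs shows that the expected collection time is $O(\log(2Ak))\,\tau(k)$. The collected gradients are unchanged. ∎

### D.2 Proof of Corollary 4

In time $h$, the fleet evaluates at most $\sum_{i\le h^2}h/\sqrt i\le2h^2$ blocks. The first $\lceil k\rceil$ devices can evaluate one block each in time $\sqrt{\lceil k\rceil}$. Hence $\tau(k)=\Theta(\sqrt k)$ on $[1,m]$. Since $k(\lambda)=\min\{m,L/\lambda\}$, we get $\mathcal T=\Theta(\sqrt\kappa)$.

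*Full-model protocols.* Every job takes time at least $m$. Apply (9) with $\lambda=L$ and $D=\lceil T/m\rceil$.

*Synchronous protocols.* A closed interval of length $\frac12\ln m$ cannot be covered by $R$ open intervals of length $\frac1{2R}\ln m$. So there is a $k\in[1,m]$ such that $\sqrt k$ differs from every round length by a factor of at least $\omega=m^{1/(4R)}$. Take $\lambda=L/k$, so that $k/3\le G\le k$.

A round of length $h$ increases each $D_g$ by at most one. It therefore increases $\sum_gD_g$ by at most

$$\min\{k,2h^2\}\le2h\sqrt k/\omega.$$

At least half of the groups thus have $D_g(T)\le D:=\lceil12T/(\omega\sqrt k)\rceil$. For this value,

$$D\sqrt{\mu/\lambda}\le\frac{12T}{\omega\sqrt\kappa}+1.$$

Inequality (9) now shows that time $\Omega(\omega\sqrt\kappa\log(1/\varepsilon))$ is necessary. ∎
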